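# Instance Optimality of Spectral Filtering in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent, its accelerated variants and ridge regression are spectral filters, and up to saturation they share the same worst-case rates. We ask what accuracy is achievable on one given problem. Consider least squares in a Hilbert space, with Gaussian inputs of arbitrary covariance. Let $\mathcal R^*$ be the smallest excess risk among all methods that access the inputs through scalar products, each tuned with knowledge of the problem. We construct a single spectral filter, with nothing to tune, whose excess risk is at most $(1+\varepsilon)\mathcal R^*+\tilde O(1/\sqrt{\varepsilon n})$ under any Hölder source condition. No learning algorithm can improve the exponent of $n$. The same filter is within a polylogarithmic factor, and a remainder $\tilde O(1/n)$, of every such method that is linear in the labels. This covers all choices of step sizes, momentum, mini-batches and stopping time made without the labels. The analysis bounds the Fisher information carried by rotations of neighbouring sample eigenvectors.

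## 1 Introduction

Choosing an optimization algorithm is also a statistical decision, since the iterates regularize the solution. For least squares this effect is described by spectral filters [1]. Pagliana and Rosasco [2] used filters to show that Nesterov acceleration and the $\nu$-method reach the learning rates of gradient descent in the square root of the number of iterations. These rates are minimax [3], and so they concluded that acceleration saves computation but cannot in general be expected to improve accuracy.

A minimax bound does not say which algorithm is more accurate on a given problem, and several works compare algorithms one problem at a time [4, 5]. With random design, tuned gradient descent is within a constant factor of ridge regression, and is incomparable with stochastic gradient descent [6]. Tuned principal component regression is within a constant factor of every monotone filter [7]. Accelerated methods have oscillating filters and fall outside this last result, as do stochastic methods and conjugate gradient. Each comparison leaves open whether some other algorithm does better.

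In this paper we compare with all kernel methods at once, that is, with every prediction rule that depends on the inputs only through their scalar products. We show that the best such rule is essentially a spectral filter, and that this filter can be learned from the data. The resulting estimator is asymptotically optimal, with constant one, whenever the best achievable risk exceeds $n^{-1/2}$ by a polylogarithmic factor. Below $n^{-1/2}$ no estimator has this property. We assume Gaussian inputs and noise, but put no condition on the dimension or on the shape of the spectrum.

The idea is that sample eigenvectors whose eigenvalues have relative distance below $n^{-1/2}$ can typically be rotated into each other at little cost in likelihood. The best rule must then treat them alike, and so it is described by about $\sqrt n$ numbers.

## 2 Learning with kernel methods

Let $\mathcal X$ be a separable Hilbert space. Let $\Sigma$ be a nonzero trace class covariance with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $\phi_i$.

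**Assumption 1.** The input and the output are
$$x=\sum_i\sqrt{\lambda_i}\,z_i\phi_i,\qquad y=f(x)+\xi,\qquad f(x)=\sum_{i:\lambda_i>0}\theta_iz_i .$$
Here $z_i\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent, $\sigma>0$, and $\mathbb Ey^2\le1$.

The target need not have the form $\langle w,\cdot\rangle$ with $w\in\mathcal X$, so the non-attainable case is included. We observe $n\ge2$ independent examples and a test input $x_N$, where $N=n+1$. The excess risk of a prediction $\hat y$ is
$$\mathcal R(\hat y)=\mathbb E\,(\hat y-f(x_N))^2 .$$
Throughout, $\ell=\log N$. Constants $C,c$, and those hidden in $\lesssim$, depend only on $\sigma$.

### 2.1 Gradient methods and their competitors

Let $K=(\langle x_i,x_j\rangle)_{i,j\le N}$ be the Gram matrix of the training and test inputs.

**Definition 1.** A *kernel method* is a measurable, possibly randomized, function of $(K,y_1,\dots,y_n)$. It is *linear* if it has the form $\sum_{i\le n}\alpha_iy_i$, where $\alpha$ depends only on $K$ and on the random seed. The infima of the excess risk over these two classes are denoted by $\mathcal R^*$ and $\mathcal R^{\rm lin}$.

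Both infima are taken for a fixed problem, so the competitors may be designed using $(\lambda_i)$, $(\theta_i)$ and $\sigma$.

**Linear methods.** These include gradient descent, heavy-ball and Nesterov acceleration started at zero, with any step sizes, momentum, mini-batches, averaging and stopping time chosen without the labels. They also include principal component regression and ridge regression with a penalty of either sign.

**Nonlinear methods.** Any algorithm whose prediction is invariant in law under isometries of $\mathcal X$ is a kernel method. Examples are conjugate gradient, data-driven stopping rules, and gradient methods for other losses. In finite dimension, so are neural networks trained by gradient steps from an isotropic first layer [8].

The best kernel method is $y^*=\mathbb E[f(x_N)\mid K,y_1,\dots,y_n]$, and every kernel method satisfies
$$\mathcal R(\hat y)=\mathcal R^*+\mathbb E(\hat y-y^*)^2. \tag{1}$$

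## 3 Spectral filtering for kernel methods

Write $K=U\operatorname{diag}(s)U^\top$ with $s_1\ge\dots\ge s_N$. The matrix $U=(u_1,\dots,u_N)$ is drawn uniformly among the admissible orthonormal bases. Let $\mathbf f,\mathbf y\in\mathbb R^N$ collect the values of $f$ and $y$ at the $N$ inputs, and put
$$F=U^\top\mathbf f,\qquad Y=U^\top\mathbf y,\qquad e=U^\top(0,\dots,0,1)^\top,\qquad Y^\circ=Y-y_Ne .$$
The vector $Y^\circ$ corresponds to setting the missing label to zero, so it is observed.

An orthogonal transformation of the $N$ examples preserves their joint law. It multiplies $U$ on the left and does not change $(s,F,Y)$. Hence
$$U\text{ is Haar distributed and independent of }(s,F,Y). \tag{2}$$
Moreover $Y-F\sim\mathcal N(0,\sigma^2I)$ is independent of $(U,s,F)$.

### 3.1 Spectral filtering with a missing label

We describe a filter by its residual $r\in(0,\infty)^N$, which has one entry for each eigenvalue. It predicts the value of the missing label that minimizes $\sum_jr_jY_j^2$, namely
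$$y_r=-\frac{\langle e,rY^\circ\rangle}{\langle e,re\rangle}. \tag{3}$$
Products of vectors are entrywise. For $r_j=\lambda/(s_j+\lambda)$, block inversion shows that (3) is ridge regression.

We choose $r$ from the data. Let $P$ range over the partitions of $\{1,\dots,N\}$ into intervals, and let $Y_B$ be the restriction of $Y$ to an interval $B$. Define
$$r_P(Y)_j=\frac{|B|}{1+\|Y_B\|^2}\quad(j\in B\in P),\qquad T_P(Y)=\sum_jr_P(Y)_j,$$
and the probability weights
$$\pi_Y(P)\propto\exp\big(\ell^{-4}T_P(Y)-\ell^2|P|\big).$$

**Definition 2.** The *adaptive filter* has residual $\hat r=\sum_P\pi_{Y^\circ}(P)\,r_P(Y^\circ)$. Its prediction $\hat y^{\rm ad}$ is $y_{\hat r}$ truncated to $[-\ell,\ell]$.

The weights factor over intervals. Given $U$, a forward and a backward recursion therefore compute $\hat r$ in $O(N^2)$ operations.

### 3.2 The best kernel method as a spectral filter

Let $m=\mathbb E[F\mid s,Y]$ be the best denoiser of the labels. Let $m_B^\perp$ be the component of $m_B$ orthogonal to $Y_B$. The quantity
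$$\mathcal D=\mathbb E\min_P\Big[\sum_{B\in P}\|m_B^\perp\|^2+\ell^6|P|\Big]$$
measures how far $m$ is from a filter with few pieces.

The regularity of the target enters only through a logarithm. Let $w_n\in\mathcal X$ have minimal norm subject to $\mathbb E(\langle w_n,x\rangle-f(x))^2\le1/N$, and set
$$L=\log\big(N+\|w_n\|^2\operatorname{Tr}\Sigma\big).$$
Suppose that a source condition $\sum_i\theta_i^2\lambda_i^{-2\zeta}\le R^2$ holds for some $\zeta>0$. Truncating the expansion of $f$ gives $\|w_n\|^2\le(NR^2)^{1/(2\zeta)}$, so $L=O(\log n)$.

**Proposition 1.** *Under Assumption 1, if $\Sigma$ has rank at least $4N$, then for all $\varepsilon\in(0,1]$,*
$$\mathcal D\lesssim\varepsilon N\mathcal R^*+\ell^8L\sqrt{N/\varepsilon}.$$

This is the main step of the paper, and it is proved in Appendix A. The next result, proved in Appendix B, turns it into a prediction bound.

**Proposition 2.** *Under Assumption 1, $\mathcal R(\hat y^{\rm ad})\le\mathcal R^*+C\mathcal D/N$.*

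## 4 Learning properties of the adaptive filter

We begin with linear competitors and then turn to the general case.

### 4.1 Linear methods

**Theorem 1.** *Under Assumption 1,*
$$\mathcal R(\hat y^{\rm ad})\le C\ell^6\Big(\mathcal R^{\rm lin}+\frac1n\Big).$$

There is no source or capacity condition, and no qualification. Whatever rate a gradient method attains on a problem with its best schedule and stopping time, the adaptive filter attains it up to logarithms, down to the parametric rate.

### 4.2 More refined result

**Theorem 2.** *Under Assumption 1, for all $\varepsilon\in(0,1]$,*
$$\mathcal R(\hat y^{\rm ad})\le(1+\varepsilon)\,\mathcal R^*+\frac{C\ell^8L}{\sqrt{\varepsilon n}} .$$

The estimator depends on neither $\varepsilon$ nor $L$. Along any sequence of problems with fixed $\sigma$ and $\mathcal R^*\sqrt n/(\ell^8L)\to\infty$, we obtain
$$\mathcal R(\hat y^{\rm ad})/\mathcal R^*\to1 .$$
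In this regime no kernel method improves on spectral filtering, even by a constant factor. Taking $\varepsilon=n^{-1/3}$ also gives $\mathcal R(\hat y^{\rm ad})\le\mathcal R^*+C\ell^8Ln^{-1/3}$ on every problem.

The threshold $n^{-1/2}$ cannot be lowered.

**Theorem 3.** *Let $n$ be large enough, $1\le A\le n/\ell^5$, and $\dim\mathcal X\ge\sqrt n$. For every learning algorithm $\hat y$, whether or not it is a kernel method, there is a problem satisfying Assumption 1 on which*
$$\mathcal R(\hat y)\ge A\,\mathcal R^*+\frac{c}{\ell^2\sqrt{An}} .$$
*This problem has $\sigma^2=1/2$, $\operatorname{Tr}\Sigma\le1$, and $f=\langle w,\cdot\rangle$ with $\|w\|\le1$.*

For fixed $\varepsilon$, the remainder in Theorem 2 is thus optimal up to logarithms.

### 4.3 Related work

The exact saturation of Nesterov's method, left open in [2], was determined for inverse problems by Kindermann [9]. The closest comparisons to ours are the following.

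| Method | Competitors | Factor | Remainder |
|---|---|---|---|
| Tuned gradient descent [6] | ridge regression | constant | none |
| Tuned principal components [7] | monotone filters | constant | none |
| Adaptive filter, Theorem 1 | all linear kernel methods | polylogarithmic | $\tilde O(n^{-1})$ |
| Adaptive filter, Theorem 2 | all kernel methods | $1+\varepsilon$ | $\tilde O((\varepsilon n)^{-1/2})$ |

The results in [6, 7] rest on risk bounds for the methods being compared. Deterministic equivalents for analytic filters are given in [10]. Our argument never computes a risk, which is why it covers arbitrary competitors. It does use Gaussianity in an essential way.

For identity covariance, Dicker [11] showed that ridge regression is asymptotically minimax over spheres, and hence optimal among rotation equivariant estimators. Theorem 2 is a finite sample counterpart for unknown and arbitrary covariance. Competing with the best invariant rule is a familiar goal in covariance estimation [12], empirical Bayes [13] and distribution estimation [14].

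Several ingredients are borrowed. Definition 2 combines blockwise Stein shrinkage [15], the score matching criterion [16] and exponential weights [17]. Filtering a Gram matrix that contains unlabeled points appears in [18]. The proof of Theorem 1 uses the ideal risk of [19]. Rotations of neighbouring eigenvectors also drive the eigenvector moment flow [20], although we need no local law.

## 5 Examples

**Hard nonparametric problems.** Let $\lambda_i=i^{-\gamma}$ with $\gamma>1$, and let $\theta_i^2\asymp i^{-1-2\gamma\zeta}$. The risk of a kernel method does not depend on the signs of the $\theta_i$. Lemma 6 below, applied to the signs of the coordinates with $\theta_i^2\le\sigma^2/n$, shows that $\mathcal R^*$ is at least of order $n^{-2\gamma\zeta/(2\gamma\zeta+1)}$. For $0<2\gamma\zeta<1$, Theorem 2 gives $\mathcal R(\hat y^{\rm ad})/\mathcal R^*\to1$.

**Classical filters are not enough.** The following is a version of the spiked examples in [6, 21]. Take $\lambda_1=n^{-3/2}$, followed by $n^3$ eigenvalues equal to $n^{-3}$, and let $\theta_1^2=\sigma^2=1/2$.

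The filters of [2] have residuals bounded by a constant $F_0$. Their estimate of $\theta_1$ is $\lambda_1z^\top\Psi K_n^{-1}(y_i)_{i\le n}$, where $\|\Psi\|\le1+F_0$, $K_n$ is the training Gram matrix, and $z$ collects the training values of $z_1$. With probability tending to one, $K_n\succeq I/2$ and this estimate is $O(n^{-1/2})$. Hence gradient descent, the accelerated methods of [2], ridge regression with a positive penalty and principal component regression all have risk at least $1/2-o(1)$.

In contrast, a variance computation shows that the linear method $(n\lambda_1)^{-1}\sum_iy_i\langle x_i,x_N\rangle$ has risk $O(1/n)$. By Theorem 1, the adaptive filter has risk $O(\ell^6/n)$.

## 6 Conclusion

For Gaussian least squares, one spectral filter matches the best kernel method on each problem, down to the level $n^{-1/2}$ at which this becomes impossible. We have not optimized the logarithms, and we do not know whether the dependence on $\varepsilon$ is sharp. The adaptive filter is nonlinear in the test input and uses a full eigendecomposition. It remains open how few accelerated iterations suffice for the same guarantee, and what survives for non-Gaussian inputs.

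## Appendix A: filtering properties of the best kernel method

In both appendices we take $N$ larger than a constant depending on $\sigma$. For smaller $N$ the upper bounds are trivial.

### A.1 Mathematical setting

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. We write $X=\mathcal O(\alpha)$ if $\|X\|_{L^p}\le C_p\alpha$ for every fixed $p$ and all large $N$. From now on $z_i\in\mathbb R^N$ collects the $i$-th standardized coordinate of the $N$ inputs. Thus $K=\sum_i\lambda_iz_iz_i^\top$ and $\mathbf f=\sum_i\theta_iz_i$.

We use four standard facts. In the second and fourth, $d\ge4N$.

* **(F1)** For summable $\alpha_i\ge0$, $\|\sum_i\alpha_i(z_iz_i^\top-I)\|=\mathcal O\big((N\sum_i\alpha_i^2)^{1/2}+N\max_i\alpha_i\big)$ [23].
* **(F2)** If $Z$ is $N\times d$ standard Gaussian, then $\|(ZZ^\top)^{-1}\|=\mathcal O(1/d)$ [24].
* **(F3)** If $X_k$ are independent centered symmetric $N\times N$ matrices with $\|X_k\|=\mathcal O(\alpha_k)$ uniformly in $k$, then $\|\sum_kX_k\|=\mathcal O\big((\ell\sum_k\alpha_k^2)^{1/2}\big)$. This follows from symmetrization and the matrix Khintchine inequality [22].
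* **(F4)** In the polar coordinates $X=W^{1/2}V$, with $VV^\top=I$, Lebesgue measure on $N\times d$ matrices is proportional to $(\det W)^{(d-N-1)/2}\,dW\,dV$ [25].

Rescale the inputs so that $\operatorname{Tr}\Sigma=1$. Put $D=4N$ and
$$v^2=\sum_{i>D}\lambda_i^2,\qquad\eta=N\lambda_D+\sqrt N\,v,\qquad K_>=\sum_{i>D}\lambda_iz_iz_i^\top .$$
Since $v^2\le\lambda_D\le1/D$, we have $0<\eta\le1$. Shift the spectrum by
$$\mu=\min\Big\{s_N,\sum_{i>D}\lambda_i\Big\}-\eta,\qquad t_j=s_j-\mu\ge\eta .$$
The $t_j$ are functions of $s$ and are almost surely distinct. From (F1) and $s_N\ge\lambda_{\min}(K_>)$,
$$\|K_>-\mu I\|=\mathcal O(\eta). \tag{4}$$

Let $t_0=e^{-L}$. A *section* is a nonempty set $\{j:2^it_0\le t_j<2^{i+1}t_0\}$ with $i\ge0$. The remaining indices form the set $J_0=\{j:t_j<t_0\}$. Since $t_1\le\operatorname{Tr}K+1$, the number $G$ of sections satisfies $\mathbb EG^2\lesssim L^2$.

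The indices in $J_0$ carry almost no signal:
$$\mathbb E\|m_{J_0}\|^2\le\mathbb E\|F_{J_0}\|^2\lesssim1. \tag{5}$$
Indeed, $J_0$ is empty unless $\eta<t_0$. Let $\Pi$ project onto the span of the $u_j$ with $j\in J_0$. Then $\|\Pi(K-K_>)\Pi\|\le t_0+\|K_>-\mu I\|$. Split $f$ into the first $D$ coordinates of $w_n$, its other coordinates, and $f-\langle w_n,\cdot\rangle$. The three contributions to $\mathbb E\|\Pi\mathbf f\|^2$ are at most of order $t_0\|w_n\|^2$, $N\lambda_D\|w_n\|^2$ and $1$. Each is at most one.

### A.2 Rotating the eigenvectors

We construct a deformation of the inputs that rotates the eigenvectors of $K$ and keeps $s$ fixed. It uses disjoint sets of coordinates $I_0,I_1,\dots,I_q$ and weights $p_1,\dots,p_q$ that sum to one. Write $d_k=|I_k|$.

* **Light tail: $v^2\le2D\lambda_D^2$.** Take $I_0=\emptyset$, $q=1$ and $I_1=\{1,\dots,D\}$. Here $\eta\lesssim N\lambda_D$.
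* **Heavy tail: $v^2>2D\lambda_D^2$.** Take $I_0=\{1,\dots,D\}$, $I_k=(2^{k-1}D,2^kD]$ and $b_k^2=d_k\lambda_{2^kD}^2$. Since $2b_k^2\ge\sum_{i\in I_{k+1}}\lambda_i^2$, we have $\sum_kb_k^2\ge v^2/4$. Choose $q$ with $b_q>0$ and $b^2:=\sum_{k\le q}b_k^2\ge v^2/8$, and set $p_k=b_k^2/b^2$. Here $\eta\lesssim\sqrt N\,b$.

Let $Z_k$ be the matrix with columns $z_i$, $i\in I_k$, and let $\Sigma_k$ be the corresponding block of $\Sigma$. Put
$$W_k=Z_k\Sigma_kZ_k^\top,\qquad\mathbf f_k=\sum_{i\in I_k}\theta_iz_i,\qquad Q=K-\mu I-W_0 .$$
For $k\ge1$ write $Z_k\Sigma_k^{1/2}=W_k^{1/2}V_k$, and set $\Omega_k=V_k\Sigma_k^{-1}V_k^\top$ and $c_k=d_k-N-1$.

Condition on $s$, on the $V_k$, and on the $z_i$ outside the chosen sets. The remaining variables are $(U,Z_0,W_2,\dots,W_q)$, and they determine $W_1$ through $K$. The change of variable from $W_1$ to $K$ is a translation, and the Jacobian of $K\mapsto(s,U)$ depends only on $s$. By (F4), their density with respect to Haar and Lebesgue measure is proportional to $e^{-H}$, where
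$$H=\tfrac12\|Z_0\|_F^2+\tfrac12\sum_{k\ge1}\big(\operatorname{Tr}(\Omega_kW_k)-c_k\log\det W_k\big).$$
The density is zero unless $W_1,\dots,W_q$ are positive definite.

For an antisymmetric matrix $A$, define
$$\gamma_{jl}=\frac{t_j-t_l}{t_j+t_l},\qquad\Lambda=U\,(\gamma_{jl}A_{jl})_{jl}\,U^\top .$$
The matrix $\Lambda$ is symmetric and traceless. Consider the vector field
$$\dot U=-UA,\qquad\dot Z_0=\Lambda Z_0,\qquad\dot W_k=p_k(\Lambda Q+Q\Lambda)\quad(k\ge2). \tag{6}$$
It gives $\dot K=\Lambda(K-\mu I)+(K-\mu I)\Lambda$. Hence $\dot Q=\Lambda Q+Q\Lambda$ and $\dot W_1=p_1\dot Q$.

The field has no divergence. Its first component preserves Haar measure, the second is linear and traceless in $Z_0$, and the third does not depend on $W_2,\dots,W_q$. The density has bounded support and vanishes at its boundary to order $c_k/2\ge N$. Integration by parts therefore gives
$$\mathbb E[\dot\varphi\mid s]=\mathbb E[\varphi\dot H\mid s] \tag{7}$$
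for the functions $\varphi$ used below. These functions and their derivatives grow at most like a fixed power of $\max_k\|W_k^{-1}\|$.

To compute the derivatives of $H$, set
$$\Gamma_k=\tfrac12(\Omega_k-c_kW_k^{-1})=\tfrac12W_k^{-1/2}(Z_kZ_k^\top-c_kI)W_k^{-1/2},$$
$$\Gamma=\sum_{k\ge1}p_k\Gamma_k,\qquad M=Z_0Z_0^\top+\Gamma Q+Q\Gamma .$$
Then $\dot H=\langle M,\Lambda\rangle$, and
$$\langle\dot M,\Lambda\rangle=2\|\Lambda Z_0\|_F^2+\langle\Gamma,\Lambda\dot Q+\dot Q\Lambda\rangle+\tfrac12\sum_{k\ge1}p_k^2c_k\|W_k^{-1/2}\dot QW_k^{-1/2}\|_F^2. \tag{8}$$

**Lemma 1.** *There is a function $\Theta$ of the inputs, with $\Theta=\mathcal O(\sqrt\ell)$, such that for all $j$ and all $A$ supported on one section,*
$$|u_j^\top Mu_j|\le\Theta N,\qquad|\langle\dot M,\Lambda\rangle|\le\Theta N\|\Lambda\|_F^2,\qquad\|\dot{\mathbf f}\|^2\le\Theta N\|\Lambda\|_F^2 .$$

*Proof. Heavy tail.* Here $Q=K_>-\mu I$, so $\|Q\|=\mathcal O(\sqrt N\,b)$ by (4). By (F1) and (F2),
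$$\|Z_0\|^2=\mathcal O(N),\qquad\|W_k^{-1}\|=\mathcal O\big(1/(\sqrt{d_k}\,b_k)\big),\qquad\|\Gamma_k\|=\mathcal O(\sqrt N/b_k).$$
Given $V_k$, the matrix $W_k$ is Wishart with $d_k$ degrees of freedom and scale $\Omega_k^{-1}$. Thus $\mathbb E[W_k^{-1}\mid V_k]=\Omega_k/c_k$, and the independent matrices $\Gamma_k$ are centered. Since $\sum_kp_k^2/b_k^2=1/b^2$, (F3) and Minkowski's inequality give
$$\|\Gamma\|=\mathcal O(\sqrt{N\ell}/b),\qquad\sum_kp_k^2c_k\|W_k^{-1}\|^2=\mathcal O(1/b^2).$$
The first two bounds follow. The last term of (8) is $\mathcal O(N)\|\Lambda\|_F^2$.

*Light tail.* Here $Q=K-\mu I$ has eigenpairs $(t_j,u_j)$. Moreover $Q\preceq\vartheta W_1$, where
$$\vartheta=1+\|K_>-\mu I\|\,\|W_1^{-1}\|=\mathcal O(1).$$
For every symmetric $X$ it follows that
$$\|W_1^{-1/2}XW_1^{-1/2}\|_F\le\vartheta\|Q^{-1/2}XQ^{-1/2}\|_F,\qquad|\langle\Gamma,X\rangle|\le\mathcal O(N)\|Q^{-1/2}XQ^{-1/2}\|_1 .$$
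Apply the first inequality to $\dot Q$, and the second to $2t_ju_ju_j^\top$ and $\Lambda\dot Q+\dot Q\Lambda$. On a section the $t_j$ vary by a factor at most two, so we reach the same conclusions.

*The target.* In both cases
$$\dot{\mathbf f}=\Lambda\mathbf f_0+\sum_{k\ge1}(W_k^{1/2})^{\displaystyle\cdot}\,W_k^{-1/2}\mathbf f_k .$$
In an eigenbasis of a positive matrix $W$ with eigenvalues $\omega_i$, the entries of $(W^{1/2})^{\displaystyle\cdot}W^{-1/2}$ are $\dot W_{ij}/((\sqrt{\omega_i}+\sqrt{\omega_j})\sqrt{\omega_j})$. Its Frobenius norm is therefore at most $\|W^{-1/2}\dot WW^{-1/2}\|_F$. Now use Cauchy–Schwarz in $k$, the bound on the last term of (8), $c_k\ge N$, and $\sum_{k\ge0}\|\mathbf f_k\|^2=\mathcal O(N)$. ∎

Extend (6) to the labels by keeping $\mathbf y$ fixed. Then
$$\dot Y=AY,\qquad\dot F=AF+U^\top\dot{\mathbf f}.$$
The joint density has the extra factor $\exp(-\|\mathbf y-\mathbf f\|^2/(2\sigma^2))$. For functions that also depend on $\mathbf y$, formula (7) therefore holds with $\dot H$ replaced by
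$$S_A=\dot H-\sigma^{-2}\langle\mathbf y-\mathbf f,\dot{\mathbf f}\rangle .$$
For $j<l$, the subscript $jl$ refers to the matrix $A$ with $A_{jl}=-A_{lj}=1$ and no other nonzero entries.

Halve $\{1,\dots,N\}$ recursively to obtain a binary tree of intervals. Call a node $B$ *regular* if $|B|\ge3$ and $B$ lies in one section. For a regular node put $\gamma_B=\max_{j,l\in B}\gamma_{jl}$ and
$$\tau_B^2=\mathbb E\Big[\,|B|^{-2}\sum_{j<l\text{ in }B}S_{jl}^2+\Theta N\gamma_B^2\ \Big|\ s,Y\Big].$$
This is the cost of rotating inside $B$. The next two lemmas show that the total cost is small, and that a small cost forces $m_B$ to be nearly parallel to $Y_B$.

**Lemma 2.** $\ \mathbb E\sum_{B\text{ regular}}\tau_B\lesssim\ell^2L\sqrt N$.

*Proof.* Let $j<l$ lie in one section, and write $M_j=u_j^\top Mu_j$. For this pair $\dot u_j=u_l$ and $\dot u_l=-u_j$, so
$$\Lambda=\gamma_{jl}(u_ju_l^\top+u_lu_j^\top),\qquad\dot\Lambda=2\gamma_{jl}(u_lu_l^\top-u_ju_j^\top).$$
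Apply (7) to $\varphi=\dot H_{jl}$, use Lemma 1, and divide by $\gamma_{jl}$:
$$\mathbb E\big[\dot H_{jl}^2/\gamma_{jl}\,\big|\,s\big]\le2\,\mathbb E\big[M_l-M_j+\Theta N\gamma_{jl}\,\big|\,s\big]. \tag{9}$$
Sum (9) over the pairs of a section with $l-j=h$. The differences $M_l-M_j$ telescope, and their sum is at most $2h\Theta N$. Since $\gamma_{jl}\le\frac12\log(t_j/t_l)$, the $\gamma_{jl}$ sum to at most $h$.

Now fix a level of the tree. Its nodes have sizes between $h_0/2$ and $h_0$ for some $h_0$. Sum the previous bound over $h\le h_0$ and over the sections, and use $\gamma_{jl}\le\gamma_B$. Given the inputs and $U$, the noise part of $S_{jl}$ has variance at most $2\Theta N\gamma_{jl}^2/\sigma^2$. Also $\sum_B\gamma_B\le G$ over the regular nodes of the level. Therefore
$$\mathbb E\sum_B\tau_B^2/\gamma_B\lesssim N\,\mathbb E[\Theta G]\lesssim N\sqrt\ell\,L .$$
By Cauchy–Schwarz, $\mathbb E\sum_B\tau_B\lesssim\ell^{1/4}L\sqrt N$ on this level. There are $O(\ell)$ levels. ∎

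**Lemma 3.** *Almost surely, every regular node satisfies*
$$\|m_B^\perp\|^2\lesssim\tau_B^2\Big(1+\mathbb E\big[\|F_B-m_B\|^2\,\big|\,s,Y\big]\Big).$$

*Proof.* The function $m$ is smooth in $Y$, because the noise is Gaussian. Apply the extended form of (7) to $\psi(Y)(F-m)$, where $\psi$ is smooth with compact support. The term containing $\nabla\psi$ has mean zero by the definition of $m$. Since $\psi$ is arbitrary,
$$Am-(\nabla_Ym)\,AY=\mathbb E\big[(F-m)S_A-U^\top\dot{\mathbf f}\,\big|\,s,Y\big]. \tag{10}$$
Both sides are linear in $A$. Hence (10) holds almost surely for all $A$ at once, and we may choose $A$ depending on $(s,Y)$.

Suppose $m_B^\perp\ne0$, and let $g_0=m_B^\perp/\|m_B^\perp\|$. Let $g_1,\dots,g_{|B|-2}$ be orthonormal vectors supported on $B$ and orthogonal to $Y_B$ and $g_0$. The matrices $A_i=g_ig_0^\top-g_0g_i^\top$ satisfy
$$A_iY=0,\qquad A_im=\|m_B^\perp\|\,g_i .$$
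Take $A=A_i$ in (10) and the scalar product with $g_i$. Since $\|\Lambda\|_F^2\le2\gamma_B^2$, Lemma 1 gives
$$\|m_B^\perp\|\le\mathbb E\big[\langle g_i,F-m\rangle S_{A_i}\,\big|\,s,Y\big]+\sqrt2\,\tau_B .$$
By Bessel's inequality, $\sum_iS_{A_i}^2\le\sum_{j<l\text{ in }B}S_{jl}^2$. Average over $i$, apply Cauchy–Schwarz, and use $|B|-2\ge|B|/3$. ∎

### A.3 Proof of Proposition 1

Descend the tree from its root. Keep a node if it is a singleton, if it lies in $J_0$, or if it is regular with $\tau_B^2\le\varepsilon$. Otherwise split it. The kept nodes form a partition $P$, and $|P|-1$ is the number of splits.

A split node of size at least three either crosses the boundary of a section or is regular with $\tau_B>\sqrt\varepsilon$. Each level has at most $G$ nodes of the first kind. A split node of size two is a child of a larger split node. By Lemma 2,
$$\mathbb E|P|\lesssim\ell L+\ell^2L\sqrt{N/\varepsilon}.$$
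By Lemma 3 and (5),
$$\mathbb E\sum_{B\in P}\|m_B^\perp\|^2\lesssim1+\varepsilon\,\mathbb E|P|+\varepsilon\,\mathbb E\|F-m\|^2 .$$
Finally, (2) gives $\langle e,m\rangle=\mathbb E[f(x_N)\mid U,s,Y]$. This conditional expectation uses more information than $y^*$, so
$$\mathbb E\|F-m\|^2=N\,\mathbb E\langle e,F-m\rangle^2\le N\mathcal R^* .\qquad∎$$

## Appendix B: learning bounds via the adaptive filter

### B.1 Lemmas for Proposition 2

Let $\nu=(Y-m)/\sigma^2$. For an interval $B$ put
$$a_B=1+\|Y_B\|^2,\qquad r_B=|B|/a_B,\qquad q_B=\langle Y_B,\nu_B\rangle .$$
The symbols $r_P,T_P,\pi$ refer to $Y$, and a superscript $\circ$ denotes the same quantity computed from $Y^\circ$. Let $d_P=\|r_PY-\nu\|^2$.

*Probabilistic estimates*

**Lemma 4.** *There is an event $\mathcal A$, determined by $(s,Y)$ and of probability at least $1-N^{-20}$, on which $\|Y\|^2\le2N$, $\max_j|\nu_j|\le\ell$, and for all intervals $B$,*
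$$r_B\le\ell,\qquad\big|q_B-|B|\big|\le\ell^2\sqrt{a_B}.$$

*Proof.* The first bound is a $\chi^2$ tail bound. Let $\Xi=Y-F$. The second bound holds because $\nu_j=\sigma^{-2}\mathbb E[\Xi_j\mid s,Y]$ is sub-Gaussian.

The bound on $r_B$ is trivial if $|B|\le\ell$. Otherwise it fails with probability at most
$$\mathbb P\big(\sigma^2\chi^2_{|B|}\le|B|/\ell\big)\le\big(3/(\sigma^2\ell)\big)^{\ell/2}.$$

For the last bound, consider
$$\frac{\langle Y_B,\Xi_B\rangle-\sigma^2|B|}{\|Y_B\|+\sqrt{|B|}}=\frac{\langle F_B,\Xi_B\rangle+(\|\Xi_B\|^2-\sigma^2|B|)}{\|Y_B\|+\sqrt{|B|}} .$$
Since $\|F_B\|\le\|Y_B\|+\|\Xi_B\|$, this variable has bounded sub-exponential norm. By Jensen's inequality, so does its conditional expectation given $(s,Y)$. A union bound over the intervals gives $|q_B-|B||\lesssim\ell(\|Y_B\|+\sqrt{|B|})$. Conclude using $|B|\le\ell a_B$. ∎

*Deterministic estimates*

**Lemma 5.** *On $\mathcal A$,*
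$$\sum_P\pi(P)\big(d_P+\ell^6|P|\big)\lesssim\min_P\Big[\sum_{B\in P}\|m_B^\perp\|^2+\ell^6|P|\Big].$$

*Proof.* Expanding the square gives
$$d_P=\|\nu\|^2-T_P-2\sum_{B\in P}r_B(q_B-|B|)-\sum_{B\in P}r_B^2 .$$
Compare two partitions $P$ and $P'$, and let $k=|P|+|P'|$. Their common refinement has at most $k$ cells, and $q_B-|B|$ is additive in $B$. Lemma 4 and Cauchy–Schwarz on the refinement give
$$d_P-d_{P'}\le T_{P'}-T_P+k\ell^2+2\ell^2\sqrt k\,\big(2d_P+2d_{P'}+k\ell^2\big)^{1/2}.$$
Hence
$$\tfrac12d_P\le\tfrac32d_{P'}+T_{P'}-T_P+6k\ell^4. \tag{11}$$

Since $\sum_P(2N)^{-|P|}\le1$, the entropy of $\pi$ is at most $2\ell\sum_P\pi(P)|P|$. The Gibbs variational principle then yields
$$\sum_P\pi(P)\big(T_{P'}-T_P+(\ell^6-2\ell^5)|P|\big)\le\ell^6|P'| .$$
Together with (11), this bounds the left side of the lemma by $C(d_{P'}+\ell^6|P'|)$.

It remains to bound $d_{P'}$. The component of $r_BY_B-\nu_B$ orthogonal to $Y_B$ is $m_B^\perp/\sigma^2$. Its component along $Y_B$ is
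$$\frac{(|B|-q_B)\|Y_B\|}{a_B}-\frac{q_B}{a_B\|Y_B\|}.$$
This is at most $\ell^2+\|\nu_B\|/a_B\le2\ell^2$ in absolute value. Minimize over $P'$. ∎

### B.2 Proof of Proposition 2

*Stability.* We first show that removing the test label changes little. By (2), $e$ is uniform on the sphere and independent of $(s,Y)$. Hence there is an event $\mathcal B$ of probability at least $1-N^{-20}$ on which, for all intervals,
$$|\langle e_B,Y_B\rangle|\lesssim\|Y_B\|\sqrt{\ell/N},\qquad\|e_B\|^2\lesssim\ell|B|/N .$$
Work on $\mathcal A\cap\mathcal B$. Then $|y_N|=|\langle e,Y\rangle|\lesssim\sqrt\ell$. The differences
$$\Delta_B=a_B-a_B^\circ=2y_N\langle e_B,Y_B\rangle-y_N^2\|e_B\|^2$$
satisfy $|\Delta_B|\lesssim\ell\sqrt{a_B/N}+\ell^3a_B/N$. In particular $a_B^\circ\ge a_B/2$. Since $\sum_{B\in P}a_B\le3N$, every partition satisfies
$$\sum_{B\in P}\Delta_B^2/a_B\lesssim\ell^2. \tag{12}$$

We have $r_B^\circ-r_B=r_B\Delta_B/a_B^\circ$. By (12) and Cauchy–Schwarz,
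$$\langle e,(r_P^\circ-r_P)Y\rangle^2\lesssim\ell^5|P|/N. \tag{13}$$
Similarly,
$$T_P^\circ-T_P=\sum_{B\in P}r_B^2\Big(\Delta_B+\frac{\Delta_B^2}{a_B^\circ}\Big)=2y_N\langle e,r_P^2Y\rangle+O(\ell^4).$$
Put $X_P=\ell^{-2}|\langle e,r_P^2Y\rangle|$ and $\bar X=\sum_P\pi(P)X_P$. Jensen's inequality, applied to the normalizing constant of $\pi^\circ$, gives
$$\pi^\circ(P)\lesssim\pi(P)\,e^{C(X_P+\bar X)}. \tag{14}$$

Given $(s,Y)$ in $\mathcal A$, the variables $X_P$ and $\bar X$ have bounded sub-Gaussian norm, because $\|r_P^2Y\|\le\ell^2\sqrt{2N}$. Cauchy–Schwarz in $e$ then gives
$$\mathbb E\big[e^{C(X_P+\bar X)}\langle e,r_PY-\nu\rangle^2\,\big|\,s,Y\big]\lesssim d_P/N .$$
By convexity, $\langle e,\hat rY-\nu\rangle^2\le\sum_P\pi^\circ(P)\langle e,r_P^\circ Y-\nu\rangle^2$. Combining this with (13), (14) and Lemma 5, we obtain
$$\mathbb E\langle e,\hat rY-\nu\rangle^2\lesssim\mathcal D/N. \tag{15}$$
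The complement of $\mathcal A\cap\mathcal B$ contributes $O(1/N)$ by Cauchy–Schwarz, since $\hat r_j\le N$. This is absorbed because $\mathcal D\ge1$.

*Learning bound.* Let $\mathcal F$ be generated by the observed quantities $(U,s,y_1,\dots,y_n)$. By (3),
$$\langle e,\hat rY\rangle=\langle e,\hat re\rangle\,(y_N-y_{\hat r}).$$
Moreover $\sigma^2\langle e,\nu\rangle=\mathbb E[\xi_N\mid U,s,Y]$, and the test noise $\xi_N$ is independent of $\mathcal F$. Conditioning on $\mathcal F$ gives the identity
$$\langle e,\hat re\rangle\,(y^*-y_{\hat r})=\mathbb E\big[\langle e,\hat rY-\nu\rangle\,\big|\,\mathcal F\big]. \tag{16}$$

On $\mathcal A$ we have $\|Y^\circ\|^2\le2N$. In any partition, the cells with $\|Y_B^\circ\|^2>4|B|$ then cover at most $N/2$ indices, and on the other cells $r_B^\circ\ge1/5$. The smallest half of the numbers $e_j^2$ have sum at least $c$, except with probability $Ce^{-cN}$. Hence the $\mathcal F$-measurable event $\{\langle e,\hat re\rangle\ge c/5\}$ has probability at least $1-2N^{-20}$.

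On this event, (15) and (16) bound the mean of $(y^*-y_{\hat r})^2$ by $C\mathcal D/N$. Truncation does not increase the distance to $y^*$ when $|y^*|\le\ell$. The remaining events contribute $O(1/N)$, because $y^*$ is sub-Gaussian and $|\hat y^{\rm ad}|\le\ell$. The result follows from (1). ∎

### B.3 Proof of Theorems 1 and 2

*Theorem 1.* Let $\beta_j=\mathbb E[F_j^2\mid s]$. The signs of the columns of $U$ are uniform, so $\mathbb E[F_jF_l\mid s]=0$ for $j\ne l$.

A linear method predicts $\langle\alpha,Y\rangle$, where $\alpha$ depends on $(s,U)$ and on the seed. Since $f(x_N)=\langle e,F\rangle$, property (2) shows that its risk is
$$\mathbb E\sum_j\big[(\alpha_j-e_j)^2\beta_j+\sigma^2\alpha_j^2\big]\ge\mathbb E\sum_je_j^2\frac{\sigma^2\beta_j}{\sigma^2+\beta_j}\ge\frac{\sigma^2}{2N}\,\mathbb E\sum_j\min(\beta_j,1).$$
Take the partition formed by the singletons $\{j\}$ with $\beta_j>1$ and the maximal intervals of the other indices. Since $\mathbb E[m_j^2\mid s]\le\beta_j$,
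$$\mathcal D\lesssim\ell^6\Big(1+\mathbb E\sum_j\min(\beta_j,1)\Big)\lesssim\ell^6(1+N\mathcal R^{\rm lin}).$$
Apply Proposition 2 and $\mathcal R^*\le\mathcal R^{\rm lin}$. ∎

*Theorem 2.* If $\Sigma$ has rank at least $4N$, combine Propositions 1 and 2.

Otherwise add $4N$ input coordinates of variance $\delta$ on which $f$ does not depend, and let $\delta\to0$. The Gram matrix becomes $K+\delta W$, with $W$ an independent Wishart matrix, and $L$ converges to its original value.

Bounded continuous functions of $(K,y_1,\dots,y_n)$ are dense in $L^2$, and their risks converge. Therefore $\limsup_{\delta\to0}\mathcal R^*_\delta\le\mathcal R^*$.

The positive eigenvalues of $K$ are almost surely simple, so their eigenvectors converge. The other eigenvectors converge to those of the compression of $W$ to $\ker K$, which form a uniformly distributed basis. Thus $(U,\mathbf f,\mathbf y)$ converges in law to its unperturbed version. Since $\hat y^{\rm ad}$ is a bounded continuous function of $(U,\mathbf y)$, its risk converges, and the inequality passes to the limit. ∎

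### B.4 Proof of Theorem 3

We use Assouad's lemma [26] in the following form.

**Lemma 6.** *Fix $\Sigma$ and $\sigma$. Let finitely many $\theta_i$ each range over two values at distance $\delta_i\le2\sigma/\sqrt n$. Then every algorithm has average excess risk at least $c\sum_i\delta_i^2$ over these problems.*

*Proof.* Given a fitted predictor $\hat f$, let $\hat\theta_i$ be the expectation of $\hat f(x)z_i$ over a fresh input. By Bessel's inequality, the risk is at least $\mathbb E\sum_i(\hat\theta_i-\theta_i)^2$. Changing one coordinate changes the law of the sample by a Kullback–Leibler divergence $n\delta_i^2/(2\sigma^2)\le2$. Any test between the two values therefore errs with average probability bounded away from zero. ∎

*The problems.* Let $k=\lfloor c_0\sqrt{n/A}/\ell^2\rfloor$ with $c_0$ small, so that $k\ge1$ for large $n$. In dimension $k$, take
$$\lambda_i=\frac{2-i/k}{2k},\qquad\theta_i\in\{a,\,a+n^{-1/2}\},\qquad a=C_0\sqrt{\ell/n},$$
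with $C_0$ large. Put $w_i=\theta_i/\sqrt{\lambda_i}$. For large $n$ we have $\operatorname{Tr}\Sigma\le1$, $\|w\|\le1$ and $\mathbb Ey^2\le1$. By Lemma 6, every algorithm has risk at least $c_1k/n$ on one of these problems.

*A kernel method for each problem.* Let $(\hat\lambda_i,\hat\phi_i)$ be the ordered eigenpairs of the training covariance $\hat\Sigma$. Predict with
$$\hat w=\sum_iw_i\operatorname{sign}\Big(\sum_{j\le n}y_j\langle\hat\phi_i,x_j\rangle\Big)\hat\phi_i ,$$
where the numbers $w_i$ are built into the rule. The prediction is invariant under isometries, so this is a kernel method.

With probability at least $1-n^{-3}$, all entries of $\hat\Sigma-\Sigma$ are $O(\sqrt{\ell/n}/k)$. On this event, let $u$ be a unit eigenvector of $\hat\Sigma$, and let $\lambda_i$ be the population eigenvalue nearest to its eigenvalue. The $\lambda_j$ have spacing $1/(2k^2)$, so the eigenvalue equation gives
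$$|u_j|\lesssim\frac{k\sqrt{\ell/n}}{|i-j|}\,\|u\|_1\qquad(j\ne i).$$
Let $\delta=k\ell^{3/2}/\sqrt n$, which tends to zero. Summing over $j$ shows that $\|u\|_1\le2$ and that $u$ is within $O(\delta)$ of $\pm\phi_i$. By orthogonality, distinct eigenvectors correspond to distinct $i$, and the correspondence preserves the order.

Choose signs so that $\hat\Phi=(\hat\phi_1,\dots,\hat\phi_k)$ has positive diagonal. The absolute row and column sums of $\hat\Phi-I$ are then $O(\delta)$, and hence $\|\hat\Phi-I\|=O(\delta)$.

Given the inputs, $(n\hat\lambda_i)^{-1}\sum_jy_j\langle\hat\phi_i,x_j\rangle$ is Gaussian. Its mean is $\langle\hat\phi_i,w\rangle\ge a\sqrt k/2$, and its variance is at most $2k/n$. For $C_0$ large, all the signs are positive with probability at least $1-n^{-3}$, and then $\hat w=\hat\Phi w$. Since $\|\hat w\|\le1$ always,
$$\mathcal R^*\lesssim\frac{\delta^2\|w\|^2}{k}+\frac1{n^3}\lesssim\frac{k^3\ell^4}{n^2}.$$

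For $c_0$ small enough this gives $A\mathcal R^*\le c_1k/(2n)$. On the problem provided by Lemma 6,
$$\mathcal R(\hat y)-A\mathcal R^*\ge\frac{c_1k}{2n}\ge\frac{c}{\ell^2\sqrt{An}} .\qquad∎$$
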